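# The sharp gap between the Sliced and the max-Sliced 1-Wasserstein distance for paired samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sliced and the max-Sliced 1-Wasserstein distances compare two samples through their one-dimensional projections. Xu and Huang proved a central limit theorem for the Sliced distance when the data are i.i.d. pairs $(X,Y)$, with arbitrary dependence inside a pair. We determine how far this extends to the max-Sliced distance, assuming throughout that $\mathbb E\|X-Y\|<\infty$. For $n\ge2$ pairs with equal marginals in dimension $d\ge2$, the largest possible ratio of the expected max-Sliced distance to the expected Sliced distance has order $\sqrt d\,(\sqrt{\log n}+\min(d,n)^{1/4})$. For independent samples the order is $\sqrt d$. The logarithm comes from a Besicovitch set. The same set gives a fixed law for which the central limit theorem holds for the Sliced distance and in every single direction, while $\sqrt n$ times the max-Sliced distance diverges. We also find the necessary and sufficient condition for the central limit theorem in the max-Sliced norm. As an application, we characterize the laws for which bounded Lipschitz ridge functions form a Donsker class.

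## 1. Introduction

Slicing reduces the comparison of two measures on $\mathbb R^d$ to transport problems on the line. The Sliced distance $SW_1$ averages the resulting costs over all directions, and the max-Sliced distance $MSW_1$ takes the largest. The two samples being compared are often dependent. They may be measurements of the same subjects before and after a treatment, or outputs of two simulators run with the same seeds.

Xu and Huang [1, Proposition 1(2)] obtained the limit law of $SW_1$ for such paired samples. Their only hypothesis is that the classical one-dimensional integral condition holds on average over the directions. For $MSW_1$ they treat one sample, or two independent samples, with $4+\delta$ moments.

It is natural to hope that their averaged condition also suffices for $MSW_1$. For one sample, they show that it forces a tail condition on $\|X\|$, which controls all directions at once. We show that the extension fails for paired samples, and we find the exact loss in both the sample size and the dimension.

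### 1.1. Contributions

All statements about pairs assume $\mathbb E\|X-Y\|<\infty$.

- For equal marginals and $n,d\ge2$, the worst ratio $\mathbb E\,MSW_1/\mathbb E\,SW_1$ is $\sqrt d\,(\sqrt{\log n}+(d\wedge n)^{1/4})$ up to absolute constants (Theorem 1). The two terms come from different examples.
- The paired empirical process converges in the max-Sliced norm if and only if the one-dimensional integral is a finite continuous function of the direction. The averaged condition of [1] gives the rate $o(\sqrt{\log n/n})$ (Theorem 3).
- For $d\ge2$ this rate cannot be improved, even if the central limit theorem also holds in every direction. Moreover, stochastic boundedness of the process does not imply its convergence, in contrast with [1, Theorem 1] (Theorem 4).
- Bounded Lipschitz ridge functions are Donsker if and only if the series of Giné and Zinn converges uniformly over the directions (Corollary 1).

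### 1.2. Related works

On the line, the integral conditions are due to Giné and Zinn [2] and to del Barrio, Giné and Matrán [3]. Paired samples on the line were studied in [4]. Limit laws for $MSW_1$ under moment assumptions appear in [1, 5].

Bounds on the expected one-sample error appear in [6, 7]. The closest to our work is Boedihardjo's dimension-free bound [8], which we use. Applied to $X$ and $Y$ separately, these results do not see the cancellation inside a pair. Sharp Hölder comparisons of $W_1$ with $SW_1$ and $MSW_1$ for deterministic measures are in [9, 10, 11]. We know of no earlier comparison of the two sampling errors for dependent pairs.

Several of our tools are adapted from other fields. The set in Lemma 1 is a variant of the digit constructions of Besicovitch sets by Sawyer [12] and Keich [13]. The second moment argument for projections follows Córdoba [14] and Mattila [15]. The supermartingale in Section 7.5 is an instance of Burkholder's method [16].

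### 1.3. Notations

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$. Constants $C_d$ may depend on $d$. The Euclidean norm is $\|\cdot\|$ and the norm of $L^1(\mathbb R)$ is $\|\cdot\|_1$. The uniform law on $S^{d-1}$ is $\sigma$, and $\gamma$ is a standard Gaussian vector in $\mathbb R^d$. The image of $\mu$ under $x\mapsto\theta\cdot x$ is $\theta_\#\mu$.

For $a,b\in\mathbb R$ put $h_{a,b}=\mathbf 1_{[a,\infty)}-\mathbf 1_{[b,\infty)}$. For $x,y,\theta\in\mathbb R^d$ put $h_{x,y}(\theta,t)=h_{\theta\cdot x,\theta\cdot y}(t)$. Up to one endpoint, $|h_{x,y}(\theta,\cdot)|$ is the indicator of the projection of the segment $[x,y]$.

## 2. Background

### 2.1. Paired samples

Let $(X_i,Y_i)$ be i.i.d. copies of $(X,Y)$, where $X\sim\mu$, $Y\sim\nu$ and $\mathbb E\|X-Y\|<\infty$. Let $\mu_n,\nu_n$ be the two empirical measures.

We work in the separable Banach space $\mathbb B=C(S^{d-1};L^1(\mathbb R))$, with norm $\|f\|_{\mathbb B}=\max_\theta\|f(\theta,\cdot)\|_1$. Note that $\|h_{x,y}\|_{\mathbb B}=\|x-y\|$. Put
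$$h_i=h_{X_i,Y_i},\qquad D=\mathbb Eh_{X,Y},\qquad Z_n=\frac1{\sqrt n}\sum_{i=1}^n(h_i-D).$$
Then $W_1(\theta_\#\mu,\theta_\#\nu)=\|D(\theta,\cdot)\|_1$. The $\sigma$-average of this quantity is $SW_1(\mu,\nu)$, and its maximum is $MSW_1(\mu,\nu)$. Likewise $MSW_1(\mu_n,\nu_n)=\|D+Z_n/\sqrt n\|_{\mathbb B}$.

Let $p(\theta,t)=\mathbb E|h_{X,Y}(\theta,t)|$ and $\psi_n(u)=\min(\sqrt{nu},nu)$. Define
$$\Lambda(\theta)=\int\sqrt{p(\theta,t)}\,dt,\qquad \Lambda_n(\theta)=\frac1{\sqrt n}\int\psi_n(p(\theta,t))\,dt\le\Lambda(\theta).\tag{1}$$
We write $\bar\Lambda,\bar\Lambda_n$ for their $\sigma$-averages and $\Lambda^*,\Lambda_n^*$ for their suprema on the sphere.

We have $\sqrt{\operatorname{var}h_{X,Y}}\le\sqrt p\le\sqrt{\operatorname{var}h_{X,Y}}+|D|$. So the hypothesis of [1, Proposition 1(2)] is exactly $\bar\Lambda<\infty$. Its conclusion is that $\sqrt n\,(SW_1(\mu_n,\nu_n)-SW_1(\mu,\nu))$ converges in law. The case $d=1$ gives the same conclusion for $W_1$ in any direction with $\Lambda(\theta)<\infty$.

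### 2.2. Standard estimates

For any finite family of segments $[x_i,y_i]$, let $\ell_i$ be the lengths, $z_i$ the midpoints, and $h_i=h_{x_i,y_i}$. Define
$$N=\sum_i|h_i|,\qquad\langle f\rangle=\mathbb E_\gamma\int f(\gamma,t)\,dt,\qquad A=\langle\sqrt N\rangle.$$
Note that $\langle|h_i|\rangle=\sqrt{2/\pi}\,\ell_i$.

A binomial $(n,u)$ variable $M$ satisfies $\psi_n(u)/\sqrt2\le\mathbb E\sqrt M\le\psi_n(u)$. The lower bound follows from $(\mathbb EM)^3\le(\mathbb E\sqrt M)^2\,\mathbb EM^2$. For the random segments $[X_i,Y_i]$, homogeneity in $\theta$ and $\mathbb E\|\gamma\|\asymp\sqrt d$ therefore give
$$\mathbb E\int\sqrt{N(\theta,t)}\,dt\asymp\sqrt n\,\Lambda_n(\theta),\qquad\mathbb EA\asymp\sqrt{dn}\,\bar\Lambda_n.\tag{2}$$
If $\mu=\nu$, the $h_i$ are centered. Symmetrization and Khintchine's inequality then give
$$\sqrt n\,\mathbb EW_1(\theta_\#\mu_n,\theta_\#\nu_n)\asymp\Lambda_n(\theta).\tag{3}$$
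For $u_1,u_2,\ldots\in[0,1]$, telescoping the square roots of the partial sums gives
$$\Big(\sum_lu_l\Big)^{1/2}\ge\sum_l(\sqrt l-\sqrt{l-1})\,u_l.\tag{4}$$

We use two known inequalities. Boedihardjo [8, Lemma 2.5 with $s=\delta=1$] proved that, for $x_1,\dots,x_m$ in the unit ball and i.i.d. standard Gaussian $g_i$,
$$\mathbb E\sup_{\theta,f}\Big|\sum_ig_if(\theta\cdot x_i)\Big|\lesssim\sqrt m.$$
The supremum is over $\|\theta\|\le1$ and 1-Lipschitz $f$ with $f(0)=0$. Suppose that $m$ segments lie in a ball of radius $r$, and that the $\xi_i\in[-1,1]$ are independent and symmetric. Kantorovich–Rubinstein duality and the contraction principle then give
$$\mathbb E\Big\|\sum_i\xi_ih_i\Big\|_{\mathbb B}\lesssim r\sqrt m.\tag{5}$$

Next, let $F_1,\dots,F_M$ be functions of independent variables. Suppose that the bounded difference constants of each $F_a$ have Euclidean norm at most $v$. The exponential moment bound in McDiarmid's inequality [17] gives
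$$\mathbb E\max_a(F_a-\mathbb EF_a)\le v\sqrt{\log M}.\tag{6}$$

## 3. Comparison of the Sliced and the Max-Sliced Errors

Let $\kappa(n,d)$ be the supremum of
$$\frac{\mathbb E\,MSW_1(\mu_n,\nu_n)}{\mathbb E\,SW_1(\mu_n,\nu_n)}$$
over all pairs in $\mathbb R^d$ with $\mu=\nu$ and $0<\mathbb E\|X-Y\|<\infty$.

**Theorem 1.** *For all $n,d\ge2$,*
$$\kappa(n,d)\asymp\sqrt d\,\Big(\sqrt{\log n}+(d\wedge n)^{1/4}\Big).$$
*This order is attained by exchangeable pairs with finite support. If $X$ and $Y$ are required to be independent, the supremum has order $\sqrt d$.*

The logarithmic term comes from a set with one large projection and with most other projections small.

**Lemma 1.** *For each $m\ge1$ there is a set $P_m\subset\mathbb R^2$ of $2^m$ points with the following properties. Their first coordinates are $0,1,\dots,2^m-1$, and their norms are at most $m(2^m-1)$. For every $\theta\in S^1$, the set $\theta\cdot P_m$ can be covered by*
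$$M_m(\theta)\lesssim2^m\min\Big(1,\frac1{m|\theta_2|}\Big)$$
*intervals of length one.*

The upper bound is a consequence of two inequalities that do not need equal marginals.

**Theorem 2.** *For all $n,d\ge1$ and every pair with $\mathbb E\|X-Y\|<\infty$,*
$$\Lambda_n^*\lesssim\sqrt{d\log(n+1)}\;\bar\Lambda_n,\qquad\mathbb E\|Z_n\|_{\mathbb B}\le8\Lambda_n^*+C\sqrt d\,(d\wedge n)^{1/4}\,\bar\Lambda_n.$$

The first inequality bounds the worst fixed direction. The second bounds the extra gain from choosing the direction after seeing the data, and it contains no logarithm. Each rests on a statement about deterministic segments.

**Proposition 1.** *For any $n$ segments in $\mathbb R^d$ and any $\theta\in S^{d-1}$,*
$$\int\sqrt{N(\theta,t)}\,dt\lesssim\sqrt{\log(n+1)}\;A.$$

**Proposition 2.** *Let the $\xi_i$ be i.i.d. with $P(\xi_i=0)=1/2$ and $P(\xi_i=1)=P(\xi_i=-1)=1/4$. For any $n$ segments in $\mathbb R^d$,*
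$$\mathbb E\sup_{\|\theta\|\le1}\int\Big[\Big|\sum_i\xi_ih_i\Big|-2\Big(\sum_i(1-\xi_i^2)h_i^2\Big)^{1/2}\Big](\theta,t)\,dt\lesssim(d\wedge n)^{1/4}A.$$

## 4. Central Limit Theorem for the Max-Sliced 1-Wasserstein Distance

In this section the dimension and the law of the pair are fixed.

**Theorem 3.** *Assume $\mathbb E\|X-Y\|<\infty$.*

*(1) The sequence $\|Z_n\|_{\mathbb B}$ is stochastically bounded if and only if $\Lambda$ is bounded on $S^{d-1}$.*

*(2) The sequence $Z_n$ converges in law in $\mathbb B$ if and only if $\Lambda$ is finite and continuous on $S^{d-1}$. The limit $Z$ is then centered Gaussian, with the covariance of $h_{X,Y}$, and*
$$\sqrt n\,\big(MSW_1(\mu_n,\nu_n)-MSW_1(\mu,\nu)\big)\xrightarrow{d}\max_{\theta\in\Theta}\int\big[\operatorname{sign}(D)Z+\mathbf 1_{D=0}|Z|\big](\theta,t)\,dt.\tag{7}$$
*Here $\Theta$ is the set of maximizers of $\|D(\theta,\cdot)\|_1$, and $\operatorname{sign}(0)=0$.*

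*(3) If $\bar\Lambda<\infty$, then $\mathbb E\|Z_n\|_{\mathbb B}=o(\sqrt{\log n})$.*

**Remark 1.** The proof shows that the condition in part (2) is equivalent to uniform convergence of the integrals defining $\Lambda$. By Cauchy–Schwarz with the weight $(1+|t|)^{1+\delta}$, it holds whenever
$$\mathbb E\big[\|X-Y\|(1+\|X\|+\|Y\|)^{1+\delta}\big]<\infty$$
for some $\delta>0$. So $1+\delta$ moments suffice when $X-Y$ is bounded.

The one-sample problem is the case $Y=0$, where $p(\theta,t)\le P(\|X\|\ge|t|)$. There the condition $\int_0^\infty\sqrt{P(\|X\|>t)}\,dt<\infty$ is sufficient, and it is necessary by [1, Theorem 1].

For one sample, then, integrability, boundedness and continuity of $\Lambda$ are equivalent. For pairs they are all different, and Theorem 3(3) is optimal.

**Theorem 4.** *Let $d\ge2$.*

*(1) Let $\epsilon_n>0$ tend to zero. There is an exchangeable pair with $\mathbb E\|X-Y\|^2\le1$, with $\bar\Lambda<\infty$ and with $\Lambda(\theta)<\infty$ for every $\theta$, such that $\sqrt n\,MSW_1(\mu_n,\nu_n)\to\infty$ in probability. Along a subsequence,*
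$$\frac{\sqrt n\,MSW_1(\mu_n,\nu_n)}{\epsilon_n\sqrt{\log n}}\to\infty\quad\text{in probability.}$$
*One may also impose either one of the following: $\|X-Y\|\le1$, or $\mathbb E\|X\|^q<\infty$ for all $0<q<2$.*

*(2) There is an exchangeable pair with $\|X-Y\|\le1$ for which $\sqrt n\,MSW_1(\mu_n,\nu_n)$ is stochastically bounded, but $Z_n$ does not converge in law in $\mathbb B$.*

## 5. Application

Paired samples also settle a one-sample question about the max-Sliced integral probability metrics of [1, Section 5]. The max-Sliced bounded Lipschitz metric is generated by
$$\widehat{\mathcal F}=\{x\mapsto f(\theta\cdot x):\ |f|\le1,\ f\text{ is 1-Lipschitz},\ \theta\in S^{d-1}\}.$$
For an arbitrary law $\mu$ and $X\sim\mu$, put
$$q_k(\theta)=P(k\le\theta\cdot X<k+1),\qquad\Gamma(\theta)=\sum_{k\in\mathbb Z}\sqrt{q_k(\theta)}.$$
For $d=1$, Giné and Zinn [2] proved that the class is $\mu$-Donsker if and only if this series converges. For general $d$, [1, Corollary 7] asks for at least four moments.

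**Corollary 1.** *(1) The class $\widehat{\mathcal F}$ is $\mu$-Donsker if and only if the series $\Gamma$ converges uniformly on $S^{d-1}$. This holds if $\mathbb E\|X\|^{1+\delta}<\infty$ for some $\delta>0$.*

*(2) For $d\ge2$ there is a law $\mu$ for which $\Gamma$ is everywhere finite and $\sigma$-integrable, but $\widehat{\mathcal F}$ is not $\mu$-Donsker.*

## 6. Concluding Remarks

For paired samples, passing from the average over directions to the maximum has two costs beyond the factor $\sqrt d$. A fixed direction can be exceptional, which costs $\sqrt{\log n}$. A direction chosen from the data can sort the segments by sign, which costs $(d\wedge n)^{1/4}$. Theorem 1 shows that, for equal marginals, there is no further loss. Our arguments use the $L^1$ formula for $W_1$, and we have not treated orders $p>1$.

## 7. Appendix

### 7.1. Proof of Theorem 1

The upper bound follows from Theorem 2 and (3). We give two examples and then treat independent samples.

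**Step 1: the logarithmic term.** Choose $z$ uniformly in $P_m$, and let $(X,Y)$ be the points $z$ and $z+e_1$ in random order. We call this the *block of order $m$*.

Here $p(e_1,t)=2^{-m}$ on $[0,2^m)$. For $\theta\in S^1$, the function $p(\theta,\cdot)$ has integral at most 1 and support of measure at most $2M_m(\theta)$. By Cauchy–Schwarz,
$$\Lambda(\theta)\lesssim2^{m/2}\min\big(1,(m|\theta_2|)^{-1/2}\big).\tag{8}$$
Its average over the circle is therefore $\lesssim2^{m/2}/\sqrt m$.

Embed the plane in $\mathbb R^d$. The projection of a uniform unit vector on this plane is rotation invariant and has mean length at most $\sqrt{2/d}$. By homogeneity, $\bar\Lambda\lesssim2^{m/2}/\sqrt{dm}$. For $m=\lfloor\log_2n\rfloor$ we also have $\Lambda_n(e_1)=2^{m/2}$. So (3) gives $\kappa(n,d)\gtrsim\sqrt{d\log n}$.

**Step 2: the dimensional term.** Let $m=\min(d-1,n)$. For each $j\le m$, with probability $1/n$, let $(X,Y)$ be the points $\sqrt m\,e_j$ and $\sqrt m\,e_j+e_d$ in random order. Otherwise let $X=Y=0$.

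Let $S_j$ be the number of occurrences of the $j$-th segment in the sample, counted with orientation. Then $\mathbb E|S_j|\ge(1-1/n)^{n-1}\ge1/e$. The vector
$$\theta=e_d+m^{-1/2}\sum_{j:\,S_j>0}e_j$$
has norm at most $\sqrt2$. It projects the segments with $S_j>0$ onto $[1,2]$ and the others onto $[0,1]$. No cancellation occurs, so
$$n\,\mathbb E\,MSW_1(\mu_n,\nu_n)\ge\frac1{\sqrt2}\sum_j\mathbb E|S_j|\gtrsim m.$$

For the Sliced distance, put $q(t)=n\,\mathbb E_\gamma p(\gamma,t)$. Then
$$\int(m+t^2)q(t)\,dt\le m\,\mathbb E\Big[|\gamma_d|\big(m+(\sqrt m|\gamma_1|+|\gamma_d|)^2\big)\Big]\lesssim m^2.$$
By (3), Jensen's inequality and Cauchy–Schwarz,
$$\sqrt d\,n\,\mathbb E\,SW_1(\mu_n,\nu_n)\lesssim\int\sqrt q\lesssim\Big(m^2\int\frac{dt}{m+t^2}\Big)^{1/2}\lesssim m^{3/4}.$$
Hence $\kappa(n,d)\gtrsim\sqrt d\,m^{1/4}\gtrsim\sqrt d\,(d\wedge n)^{1/4}$.

**Step 3: independent samples.** Let $X$ and $Y$ be i.i.d. The $h_i$ are symmetric, so we may multiply them by independent signs. Fix $z\in\mathbb R^d$ and write $h_i=h_{X_i,z}-h_{Y_i,z}$. Applying (5) to each dyadic shell around $z$ gives
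$$n\,\mathbb E\,MSW_1\lesssim\sum_{j\in\mathbb Z}2^j\psi_n\big(P(\|X-z\|>2^j)\big)\lesssim\int_0^\infty\psi_n\big(P(\|X-z\|>r)\big)\,dr.$$
Average over $z\sim\mu$. By concavity of $\psi_n$, we get $n\,\mathbb E\,MSW_1\lesssim J$, where $J=\int_0^\infty\psi_n(P(\|X-Y\|>r))\,dr$.

Now order the segments by decreasing length and apply (4) with $u_l=|h_l|$. This gives
$$A\gtrsim\sum_l(\sqrt l-\sqrt{l-1})\,\ell_l=\int_0^\infty\sqrt{\#\{i:\ell_i>r\}}\,dr.$$
By (2) and (3), $J\lesssim\mathbb EA\asymp\sqrt d\,n\,\mathbb E\,SW_1$. So the ratio is $\lesssim\sqrt d$. For a measure on a line the ratio equals $(\int|\theta_1|\,d\sigma)^{-1}\ge\sqrt d$. ∎

### 7.2. Proof of Lemma 1

For $0\le j<m$, put $\phi_j=\pi(j+\frac12)/m$ and $u_j=(1,-\cot\phi_j)$. Define
$$P_m=\Big\{\sum_{j=0}^{m-1}\omega_j2^ju_j:\ \omega\in\{0,1\}^m\Big\}.$$
The first coordinates are as claimed. Since $\sin\phi_j\ge1/m$, we have $\|u_j\|\le m$, which gives the bound on the norms.

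The bound $M_m\le2^m$ is trivial. For the other bound we may take $\theta=(\cos\phi,\sin\phi)$ with $0<\phi<\pi$. Let $J=\lfloor m\phi/\pi\rfloor$. For $j\le J$ we have $|\phi-\phi_j|\le\pi(J-j+1)/m$, and hence $\sin\phi/\sin\phi_j\le1+\pi(J-j+1)$. Therefore
$$|\theta\cdot u_j|=\frac{|\sin(\phi_j-\phi)|}{\sin\phi_j}\lesssim\frac{(J-j+1)^2}{m\sin\phi},\qquad\sum_{j\le J}2^j|\theta\cdot u_j|\lesssim\frac{2^J}{m\sin\phi}.$$
The last fraction is at least $1/\pi$, because $m\sin\phi\le\pi(J+1)\le\pi2^J$.

So once the digits $\omega_j$ with $j>J$ are fixed, the projected points are covered by $C2^J/(m\sin\phi)$ unit intervals. There are $2^{m-1-J}$ choices of these digits. ∎

### 7.3. Proof of Theorem 2

The first inequality follows by taking expectations in Proposition 1 and using (2).

For the second, take the $\xi_i$ of Proposition 2, independent of the data. Put $S=\sum\xi_ih_i$ and $N^0=\sum(1-\xi_i^2)h_i^2$. Each $\xi_i$ is a random sign times an independent Bernoulli$(1/2)$ variable. Symmetrization and Jensen's inequality therefore give $\sqrt n\,\mathbb E\|Z_n\|_{\mathbb B}\le4\,\mathbb E\|S\|_{\mathbb B}$.

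Condition on all the $\xi_i$ and on the pairs with $\xi_i\ne0$. This fixes $S$, while $N^0(\theta,t)$ is binomial with at most $n$ trials and parameter $p(\theta,t)$. So the conditional mean of $\int\sqrt{N^0(\theta,t)}\,dt$ is at most $\sqrt n\Lambda_n^*$ for every $\theta\in S^{d-1}$. By Jensen's inequality and Proposition 2,
$$\mathbb E\|S\|_{\mathbb B}-2\sqrt n\,\Lambda_n^*\le\mathbb E\sup_\theta\int\big(|S|-2\sqrt{N^0}\big)\,dt\le C(d\wedge n)^{1/4}\,\mathbb EA.$$
Now apply (2). ∎

### 7.4. Proof of Proposition 1

Here and in Section 7.5 we discard segments of length zero. We first estimate the overlap of two projected segments.

**Lemma 2.** *For any two segments,*
$$\langle|h_ih_j|\rangle\le\frac{8\ell_i\ell_j}{\ell_i+\ell_j+\|z_i-z_j\|}.$$

*Proof.* Assume $\ell_i\le\ell_j$ and put $\delta=\|z_i-z_j\|$. If $\delta\le\ell_i+\ell_j$, the bound $\langle|h_i|\rangle\le\ell_i$ suffices.

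Otherwise write $\gamma=g\,(z_i-z_j)/\delta+\gamma'$, where $\gamma'$ is orthogonal to $z_i-z_j$ and $g$ is an independent standard Gaussian. Put $\alpha_i=|\gamma'\cdot(x_i-y_i)|$, and define $\alpha_j$ likewise. The two projected intervals can meet only if
$$|g|\delta\le\tfrac12(\alpha_i+\alpha_j)+\tfrac12|g|(\ell_i+\ell_j).$$
This forces $|g|\le(\alpha_i+\alpha_j)/\delta$. Their overlap is at most $\alpha_i+|g|\ell_i$.

The standard Gaussian density times $\max(1,|g|)$ is at most $1/2$. Integrating first in $g$ gives
$$\langle|h_ih_j|\rangle\le\delta^{-1}\,\mathbb E(\alpha_i+\ell_i)(\alpha_i+\alpha_j)\le4\ell_i\ell_j/\delta,$$
which implies the claim. ∎

Since $f\wedge\lambda\ge f-f^2/(4\lambda)$, we also have, for integrable $f\ge0$ and $\lambda>0$,
$$\langle f^2\rangle\le\lambda\langle f\rangle\quad\Longrightarrow\quad\langle f\wedge\lambda\rangle\ge\tfrac34\langle f\rangle.\tag{9}$$

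**Step 1: disjoint projections.** Fix $\theta$. A *sheet* is a family of at most $2n$ segments whose projections $J_a$ along $\theta$ have disjoint interiors. Let $L=\sum|J_a|$, and let $N'$ be the function $N$ of the sheet. We claim that
$$\langle N'\wedge\lambda\rangle\ge L/4\qquad\text{for }\lambda=C\log(n+1).$$

Assume $L>0$. Delete the segments with $|J_a|<L/(4n)$. The remaining $J_a$ have total length at least $L/2$. Shrink each remaining segment about its midpoint $z_a$ to Euclidean length $\ell_a=|J_a|$. Let $f\le N'$ be the function $N$ of the shrunken family.

Let $t_a$ be the center of $J_a$. For $b\ne a$ and $t\in J_b$ we have $\|z_a-z_b\|\ge|t_a-t_b|\ge|t-t_a|/2$. Hence
$$\sum_{b\ne a}\frac{\ell_b}{\|z_a-z_b\|}\le2\sum_{b\ne a}\int_{J_b}\frac{dt}{|t-t_a|}\le4\int_{\ell_a/2}^{L/2}\frac{dt}t\le4\log(4n).$$
By Lemma 2, $\langle f^2\rangle\le\lambda\langle f\rangle$. The claim follows from (9).

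**Step 2: the general case.** The projected endpoints cut the line into at most $2n$ bounded intervals. Cut the segments accordingly, and number the pieces lying over each interval. The pieces numbered $l$ form a sheet, whose projection has length
$$L_l=|\{t:N(\theta,t)\ge l\}|.$$
The functions $N_l$ of these sheets satisfy $\sum_lN_l\le N$. Applying (4) with $u_l=(N_l\wedge\lambda)/\lambda$ gives
$$A\ge\frac1{4\sqrt\lambda}\sum_l(\sqrt l-\sqrt{l-1})\,L_l=\frac1{4\sqrt\lambda}\int\sqrt{N(\theta,t)}\,dt.\qquad∎$$

### 7.5. Proof of Proposition 2

For a subfamily $Q$, put $s(Q)^2=\sum_{i\in Q}\ell_i^2$. A *cluster* is a nonempty subfamily $Q$ whose lengths all lie in $[\ell_Q,2\ell_Q)$ for some $\ell_Q\in2^{\mathbb Z}$. For a cluster define
$$R_Q=\max\Big(1,\frac{\operatorname{diam}\{z_i:i\in Q\}}{\ell_Q}\Big),\qquad r_Q=2R_Q\ell_Q,\qquad a_Q=r_Q\sqrt{|Q|}\le2R_Q\,s(Q).$$
Let $z_Q$ be one of its midpoints. All segments of $Q$ lie within distance $r_Q$ of $z_Q$.

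**Lemma 3.** *Every finite family can be partitioned into clusters, grouped into generations $\mathcal Q_0,\mathcal Q_1,\dots$, some possibly empty, so that*
$$\sum_{Q\in\mathcal Q_k}s(Q)^2\lesssim4^{-k}A^2,\qquad|\mathcal Q_k|\lesssim8^k,\qquad\sum_{Q\in\mathcal Q_k}a_Q\lesssim2^kA.\tag{10}$$

*Proof.* Let $I$ be a nonempty subfamily and put $s=s(I)$. Choose a cluster $Q\subset I$ that maximizes $s(Q)^2R_Q^{-3/2}$. Write the maximum as $s^2K^{-3/2}$, so that $K\ge1$. We first show that, for an absolute constant $C_0$,
$$s\sqrt K\le B:=C_0A.\tag{11}$$

For $\ell\in2^{\mathbb Z}$, let $I_\ell$ consist of the segments of $I$ with length in $[\ell,2\ell)$. Put $N_\ell=\sum_{i\in I_\ell}|h_i|$. By maximality, for $i\in I_\ell$ and $R\ge1$,
$$\#\{j\in I_\ell:\|z_j-z_i\|\le R\ell\}\le\frac{s^2}{\ell^2}\min\big(1,(2R/K)^{3/2}\big).$$
Integrating against $R^{-2}\,dR$ on $[1,\infty)$ gives
$$\sum_{j\in I_\ell}\frac1{\max(1,\|z_j-z_i\|/\ell)}\le\frac{6s^2}{K\ell^2}.$$
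By Lemma 2, $\langle N_\ell^2\rangle\le\lambda_\ell\langle N_\ell\rangle$ with $\lambda_\ell=Cs^2/(K\ell^2)$.

The numbers $\sqrt{\lambda_\ell}$ form a geometric progression of ratio 2. Hence $\sum_\ell\lambda_\ell^{-1/2}(N\wedge\lambda_\ell)\le4\sqrt N$ pointwise. Since $N\ge N_\ell$, (9) gives
$$4A\ge\frac34\sum_\ell\lambda_\ell^{-1/2}\langle N_\ell\rangle\gtrsim\frac{\sqrt K}s\sum_\ell\sum_{i\in I_\ell}\ell\,\ell_i\ge\frac{s\sqrt K}2.$$
This proves (11).

Start with the whole family, and repeatedly remove a maximizing cluster $Q$ from the remaining family $I$. Assign $Q$ to generation $k\ge0$ if $2^{-k-1}B<s(I)\le2^{-k}B$. In that case $K\le4^{k+1}$ by (11), so
$$s(Q)^2\ge32^{-k-1}B^2R_Q^{3/2}.$$
The clusters of generation $k$ are disjoint subsets of the family that remains when this generation begins. Thus $\sum_{\mathcal Q_k}s(Q)^2\le4^{-k}B^2$, and consequently $\sum_{\mathcal Q_k}R_Q^{3/2}\le32\cdot8^k$.

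This proves the first two bounds in (10). It also gives $\sum R_Q^2\le(\sum R_Q^{3/2})^{4/3}\lesssim16^k$. The third bound follows by Cauchy–Schwarz. ∎

We now prove Proposition 2. Passing to the span of the endpoints changes neither the left side nor $A$. So we may assume $d\le2n$, and it suffices to prove the bound $Cd^{1/4}A$.

**Step 1: early generations.** Let $k_0\ge1$ be the least integer with $2^{k_0}\ge d^{1/4}$. By (5) and (10), the generations $k<k_0$ contribute at most $C2^{k_0}A\lesssim d^{1/4}A$ to $\mathbb E\|\sum\xi_ih_i\|_{\mathbb B}$. Removing them from the square root only increases the expression to be bounded. So we may assume that only generations $k\ge k_0$ are present, keeping the value of $A$ in (10).

**Step 2: rounding inside the clusters.** Fix a nonempty generation $k$, and put $a=\sum_{Q\in\mathcal Q_k}a_Q$. Consider real arrays $\rho=(\rho(x))$ indexed by its labelled endpoints. We write $x\in Q$ when $x$ is one of the $2|Q|$ endpoints of $Q$. Define a Euclidean norm on arrays and a linear map $\Pi$ by
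$$|\rho|^2=\sum_Q\frac1{a\,a_Q}\sum_{x\in Q}\rho(x)^2,\qquad(\Pi\theta)(x)=\theta\cdot(x-z_Q).$$
Then $\operatorname{tr}\Pi^*\Pi\le\sum_Q2|Q|r_Q^2/(a\,a_Q)=2$.

For $j\ge1$ put $\eta_j=2^{-j}/\sqrt d$. Take a maximal 1-separated subset of the unit ball for the norm $(\|\theta\|^2+\eta_j^{-2}|\Pi\theta|^2)^{1/2}$. By comparison of volumes and the arithmetic-geometric mean inequality, its size is at most
$$3^d\det(\mathrm{Id}+\eta_j^{-2}\Pi^*\Pi)^{1/2}\le3^d(1+2\cdot4^j)^{d/2}\le e^{Cdj}.$$
Given $\theta$, choose a nearest point $\theta'$ of this net. Round each $(\Pi\theta')(x)$ towards zero to a multiple of $\eta_jr_Q$. The resulting array $\rho_{j,\theta}$ takes at most $e^{Cdj}$ values as $\theta$ varies, and $|\rho_{j,\theta}-\Pi\theta|\le3\eta_j$.

Let $\rho,\rho'$ be two arrays bounded by $r_Q$ on each cluster $Q$. Put $g_i=h_{\rho(x_i),\rho(y_i)}-h_{\rho'(x_i),\rho'(y_i)}$, and define the random pseudometric
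$$\Delta(\rho,\rho')=\sum_Q\int\Big[\Big|\sum_{i\in Q}\xi_ig_i\Big|+2\Big(\sum_{i\in Q}g_i^2\Big)^{1/2}\Big]dt.$$
Let $\epsilon_Q^2=a_Q^{-2}\sum_{x\in Q}(\rho(x)-\rho'(x))^2$ and $\epsilon=|\rho-\rho'|$, so that $\epsilon^2=\sum_Q(a_Q/a)\epsilon_Q^2$.

Each $g_i$ is supported in $[-r_Q,r_Q]$ and bounded by 2. It satisfies
$$\|g_i\|_1\le|\rho(x_i)-\rho'(x_i)|+|\rho(y_i)-\rho'(y_i)|.$$
By Cauchy–Schwarz,
$$\int\Big(\sum_{i\in Q}g_i^2\Big)^{1/2}dt\le\big(4r_Q\sqrt{2|Q|}\,a_Q\epsilon_Q\big)^{1/2}\le3a_Q\sqrt{\epsilon_Q}.$$
Jensen's inequality now gives $\mathbb E\Delta\le9\sum_Qa_Q\sqrt{\epsilon_Q}\le9a\sqrt\epsilon$. The bounded difference constants of $\Delta$ are at most $2\|g_i\|_1$. The sum of their squares is at most $8\sum_Qa_Q^2\epsilon_Q^2\le8a^2\epsilon^2$. So (6) yields
$$\mathbb E\sup_\theta\Delta(\rho_{j,\theta},\rho_{j+1,\theta})\lesssim a\big(\sqrt{\eta_j}+\eta_j\sqrt{dj}\big)\lesssim a2^{-j/2}.$$

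Set $j_k=4(k-k_0+1)$ and sum over $j\ge j_k$. Since $\Delta(\rho_{j,\theta},\Pi\theta)\to0$ and $a\lesssim2^kA$, we obtain
$$\mathbb E\sup_\theta\Delta(\rho_{j_k,\theta},\Pi\theta)\lesssim2^k4^{-(k-k_0)}A.\tag{12}$$
For $i\in Q\in\mathcal Q_k$, define
$$\tilde h_i(\theta,t)=h_{\rho(x_i),\rho(y_i)}(t-\theta\cdot z_Q),\qquad\rho=\rho_{j_k,\theta}.$$
The same formula with $\rho=\Pi\theta$ gives $h_i$. By the triangle inequalities in $\mathbb R$ and $\ell^2$, replacing every $h_i$ by $\tilde h_i$ changes the left side of Proposition 2 by at most the sum of (12) over $k\ge k_0$. This sum is $\lesssim d^{1/4}A$.

Finally, $16^{-k-1}\le\eta_{j_k}\le4^{-k}$ and $\|\tilde h_i(\theta,\cdot)\|_1\le\ell_i+2\eta_{j_k}r_Q$. So (10) gives, for every $\theta$ in the unit ball,
$$\sum_{Q\in\mathcal Q_k}\sum_{i\in Q}\|\tilde h_i(\theta,\cdot)\|_1^2\lesssim4^{-k}A^2.\tag{13}$$

**Step 3: a supermartingale.** For $v\ge0$ let
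$$U(u,v)=\sqrt{u^2+v}-2\sqrt v\ge|u|-2\sqrt v.$$
Using the concavity of the square root twice,
$$\mathbb E\,U(u\pm\xi_i,\,v+1-\xi_i^2)\le\sqrt{u^2+v+1}-\sqrt v-\sqrt{v+1}\le U(u,v).$$
Define
$$\Phi_k(\theta)=\int U\Big(\sum\xi_i\tilde h_i,\ \sum(1-\xi_i^2)\tilde h_i^2\Big)\,dt,$$
where the sums run over generations $k_0,\dots,k$. Set $\Phi_{k_0-1}=0$.

Let $\mathbb E_k$ integrate out the $\xi_i$ of generation $k$ only. Each $\tilde h_i$ is deterministic and takes values in $\{0,\pm1\}$, so $\mathbb E_k\Phi_k\le\Phi_{k-1}$. The rounded integral in Proposition 2 is therefore at most $\sum_k(\Phi_k-\mathbb E_k\Phi_k)(\theta)$.

**Step 4: counting directions.** Fix $k$ and condition on the $\xi_i$ of earlier generations. As $\theta$ varies, the rounded arrays of generations $k_0,\dots,k$ take at most $\exp(Cdj_k^2)$ joint values. Fix one such value.

The function $\Psi=\Phi_k-\mathbb E_k\Phi_k$ now depends on $\theta$ only through the offsets $b_Q=\theta\cdot z_Q$ of the clusters in these generations. The same formula defines $\Psi$ on the whole linear space
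$$V=\{(\theta\cdot z_Q)_Q:\theta\in\mathbb R^d\},\qquad\dim V\lesssim d\wedge8^k.$$
It is continuous and bounded there, because the offsets only translate finitely many fixed intervals.

The integrand is a step function of $t$ with jumps at the points $b_Q+\rho(x)$. By (10) and the lower bound on $\eta_{j_k}$, there are at most $2^{Ck}$ distinct pairs $(Q,\rho(x))$. Consider the hyperplanes of $V$ on which two jump points coincide, ignoring pairs whose difference is constant on $V$. There are $H\le2^{Ck}$ of them. They cut $V$ into closed polyhedra that do not depend on the $\xi_i$. On each polyhedron the order of the jump points is fixed, so $\Psi$ is affine.

A bounded affine function on a polyhedron attains its maximum on a minimal face and is constant on that face. Each minimal face is $V$ itself or an intersection of at most $\dim V$ of the hyperplanes. So $\sup_V\Psi$ is a maximum over at most $(H+1)^{\dim V}$ deterministic points.

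Changing one $\xi_i$ changes $\Phi_k$ by at most $5\|\tilde h_i\|_1$. We apply (6) to all the arrays and all these points, and use (13):
$$\mathbb E\sup_\theta(\Phi_k-\mathbb E_k\Phi_k)\lesssim2^{-k}A\Big(j_k\sqrt d+\sqrt{k\,(d\wedge8^k)}\Big).$$
Sum over $k\ge k_0$. The first term gives $C2^{-k_0}\sqrt d\,A\lesssim d^{1/4}A$. Since $d\wedge8^k\le d^{1/2}8^{k/2}$, the second gives at most $Cd^{1/4}A\sum_k\sqrt k\,2^{-k/4}\lesssim d^{1/4}A$. ∎

### 7.6. Proof of Theorem 3

By Theorem 2, every pair satisfies
$$\sup_n\mathbb E\|Z_n\|_{\mathbb B}\le C_d\Lambda^*.\tag{14}$$
This proves sufficiency in part (1).

Put $\|f\|_{(T)}=\sup_\theta\int_{|t|\ge T}|f(\theta,t)|\,dt$ and $\tau(T)=\|\sqrt p\|_{(T)}$. Since $p\in\mathbb B$, Cauchy–Schwarz shows that $\theta\mapsto\int_{-T}^T\sqrt p\,dt$ is continuous. By Dini's theorem, $\Lambda$ is finite and continuous if and only if $\tau(T)\to0$ as $T\to\infty$.

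**Necessity in parts (1) and (2).** We claim that, for $T\ge0$ and $u>0$,
$$\limsup_nP(\|Z_n\|_{(T)}>u)\le\tfrac14\quad\Longrightarrow\quad\tau(T)\le4u+\|D\|_{(T)}.\tag{15}$$
Fix $\theta$ and a bounded Borel set $E\subset\{|t|\ge T\}$. Put
$$V_n=\int_E|Z_n(\theta,t)|\,dt,\qquad w=\int_E\sqrt{\operatorname{var}h_{X,Y}(\theta,t)}\,dt.$$
Minkowski's inequality gives $\mathbb EV_n^2\le w^2$. The scalar central limit theorem and dominated convergence give $\mathbb EV_n\to\sqrt{2/\pi}\,w$.

If $w>4u$, the Paley–Zygmund inequality gives
$$\liminf_nP(V_n>u)\ge\big(\sqrt{2/\pi}-\tfrac14\big)^2>\tfrac14,$$
which contradicts the hypothesis. So $w\le4u$. Letting $E$ increase proves (15).

Taking $T=0$ proves necessity in part (1). If $Z_n$ converges in law, it is tight. The seminorms $\|\cdot\|_{(T)}$ decrease to zero uniformly on compact subsets of $\mathbb B$. So for each $u>0$ the hypothesis of (15) holds for large $T$, and $\tau(T)\to0$.

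**Sufficiency in part (2).** Let $\Omega_R=\{\max(\|X\|,\|Y\|)>R\}$. Put $(X',Y')=(X,Y)\mathbf 1_{\Omega_R^c}$ and $(X'',Y'')=(X,Y)\mathbf 1_{\Omega_R}$. Then $h_{X,Y}=h_{X',Y'}+h_{X'',Y''}$.

For the pair $(X'',Y'')$, the quantity $\Lambda^*$ is at most $2T\sqrt{P(\Omega_R)}+\tau(T)$ for every $T$. It therefore tends to zero as $R\to\infty$.

Next, round $X'$ and $Y'$ to points $\tilde X$ and $\tilde Y$ of a finite $\eta$-net of the ball of radius $R$. Then
$$h_{X',Y'}-h_{\tilde X,\tilde Y}=h_{X',\tilde X}-h_{Y',\tilde Y}.$$
By Cauchy–Schwarz, both pairs on the right have $\Lambda^*\le\sqrt{2R\eta}$.

By (14), $Z_n$ can thus be approximated in mean, uniformly in $n$, by normalized sums of finitely valued variables. These converge to centered Gaussian limits. Hence $Z_n$ converges in law to a centered Gaussian $Z$. Applying linear functionals identifies its covariance.

To prove (7), fix $f\in\mathbb B$. For $s>0$ consider the continuous function
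$$\theta\mapsto s^{-1}\big(\|(D+sf)(\theta,\cdot)\|_1-\|D\|_{\mathbb B}\big).$$
By convexity these functions decrease as $s\downarrow0$. Their limit is $-\infty$ outside $\Theta$, and it is $\int[\operatorname{sign}(D)f+\mathbf 1_{D=0}|f|]\,dt$ on $\Theta$. By compactness, their maxima converge to the maximum of the limit. These maxima are 1-Lipschitz in $f$. The extended continuous mapping theorem with $s=n^{-1/2}$ now gives (7).

**Proof of part (3).** Use the same splitting. The bounded pair has $\Lambda^*\le2R$, so it contributes $O(1)$ by (14). By Theorem 2, the other pair contributes at most
$$C_d\sqrt{\log(n+1)}\iint\min\big(p(\theta,t),P(\Omega_R)\big)^{1/2}\,dt\,d\sigma(\theta).$$
When $\bar\Lambda<\infty$, the double integral tends to zero as $R\to\infty$ by dominated convergence. ∎

### 7.7. Proof of Theorem 4

By homogeneity it suffices to construct the pairs in the plane, as in Section 7.1. Take increasing positive integers $m_k$. Take either $L_k=1$ for all $k$, or $L_k=2^{km_k}$ for all $k$. Put
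$$w_k=4^{-k}m_k2^{-m_k}L_k^{-2}\le4^{-k},\qquad k\ge1.$$
With probability $w_k$, let $(X,Y)$ be the block of order $m_k$, dilated by $L_k$ and rotated by the angle $1/k$. With the remaining probability let $X=Y=0$.

The pair is exchangeable, and $\mathbb E\|X-Y\|^2=\sum w_kL_k^2\le1$. If $L_k=1$, then $\|X-Y\|\le1$. If $L_k=2^{km_k}$, then for $0<q<2$,
$$\mathbb E\|X\|^q\le\sum_kw_k(L_km_k2^{m_k})^q\le\sum_k4^{-k}m_k^3\,2^{m_k(1-k(2-q))}<\infty.$$

By (8) and subadditivity of the square root,
$$\Lambda(\cos\phi,\sin\phi)\lesssim\sum_k2^{-k}\min\big(\sqrt{m_k},\,|\sin(\phi-1/k)|^{-1/2}\big).\tag{16}$$
The right side is integrable in $\phi$, so $\bar\Lambda<\infty$.

The intervals with center $1/k$ and radius $1/(4k^2)$ are disjoint modulo $\pi$. For each $\phi$, all terms of (16) except at most one are therefore $\lesssim k2^{-k}$. The exceptional term is at most $2^{-k}\sqrt{m_k}$. Hence $\Lambda$ is finite everywhere.

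In the direction $v_k=(\cos\frac1k,\sin\frac1k)$ we have
$$p(v_k,t)\ge w_k2^{-m_k}\ \text{ on }[0,L_k2^{m_k}),\qquad L_k2^{m_k}\sqrt{w_k2^{-m_k}}=2^{-k}\sqrt{m_k}.\tag{17}$$

**Part (1).** Choose $m_k\ge16^k$ so large that $\epsilon_n\le2^{-k}/k$ for all $n\ge2^{m_k}$. Put $n_k=\lceil2^{m_k}/w_k\rceil$. By (3) and (17),
$$\mathbb E\|Z_n\|_{\mathbb B}\gtrsim2^{-k}\sqrt{m_k}\ge2^k\qquad\text{for all }n\ge n_k.$$
Also $\log n_k\lesssim km_k$, so $\epsilon_{n_k}\sqrt{\log n_k}\lesssim2^{-k}\sqrt{m_k/k}$.

The Efron–Stein inequality gives $\operatorname{var}\|Z_n\|_{\mathbb B}\le2\,\mathbb E\|X-Y\|^2\le2$. Since $\|Z_n\|_{\mathbb B}=\sqrt n\,MSW_1(\mu_n,\nu_n)$, both divergences follow from Chebyshev's inequality.

**Part (2).** Take $m_k=4^k$ and $L_k=1$. The exceptional term in (16) is at most 1, so $\Lambda$ is bounded. Letting $k\to\infty$ in (17) shows that $\tau(T)\ge1$ for every $T$, so $\Lambda$ is not continuous. Apply Theorem 3. ∎

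### 7.8. Proof of Corollary 1

Write $\mathbb G_n=\sqrt n(\mu_n-\mu)$.

**Sufficiency.** Let $\zeta$ be a standard exponential variable independent of $X$. For $R>0$ and $j\le d$, put $Y^j=X+\zeta e_j\mathbf 1_{\|X\|>R}$. Let $Z_n^j$ be the process of the pair $(X,Y^j)$.

Given $f$ and $\theta$ as in $\widehat{\mathcal F}$, choose $j$ with $|\theta_j|\ge d^{-1/2}$. Put $g(s)=f(s)-\theta_j^{-1}\int_0^sf$. This function is $(1+\sqrt d)$-Lipschitz, and integration by parts gives $g(s)-\mathbb Eg(s+\zeta\theta_j)=f(s)$. By Jensen's inequality and duality,
$$\mathbb E\sup_{F\in\widehat{\mathcal F}}\big|\mathbb G_n(F\mathbf 1_{\|x\|>R})\big|\le(1+\sqrt d)\sum_{j\le d}\mathbb E\|Z_n^j\|_{\mathbb B}.$$
For each of these pairs,
$$p(\theta,t)\le\mathbb E\big[e^{-|t-\theta\cdot X|}\mathbf 1_{\|X\|>R}\big]\le\sum_ke^{1-|t-k|}\min\big(q_k(\theta),P(\|X\|>R)\big).$$
Thus $\Lambda(\theta)\lesssim\sum_k\min(q_k(\theta),P(\|X\|>R))^{1/2}$. If $\Gamma$ converges uniformly, this tends to zero uniformly as $R\to\infty$. By (14), the part of $\mathbb G_n$ outside the ball is then small in mean, uniformly in $n$.

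On the ball, the class has entropy $O(1/\epsilon)$ in the uniform norm [1, proof of Theorem 3], so it is Donsker. Hence $\widehat{\mathcal F}$ is Donsker. A moment of order $1+\delta$ gives uniform convergence of $\Gamma$, by Cauchy–Schwarz with the weights $(1+|k|)^{1+\delta}$.

**Necessity.** Put $f_{k,\theta}(x)=(1-|\theta\cdot x-k|)_+$. Every function $\frac12\sum_{|k|\ge T}\pm f_{k,\theta}$ belongs to $\widehat{\mathcal F}$ and vanishes for $\|x\|\le T-1$. Fix $u>0$. By asymptotic equicontinuity, for all large $T$ and all $\theta$,
$$\limsup_nP\Big(\sum_{|k|\ge T}|\mathbb G_nf_{k,\theta}|>u\Big)\le\frac14.$$
The proof of (15), with finite sums in place of integrals, gives $\sum_{|k|\ge T}\sqrt{\operatorname{var}f_{k,\theta}(X)}\le4u$. Moreover,
$$\sum_{|k|\ge T}\mathbb Ef_{k,\theta}(X)\le P(\|X\|>T-1),\qquad\sqrt{q_k(\theta)}\le\|f_{k,\theta}\|_{L^2(\mu)}+\|f_{k+1,\theta}\|_{L^2(\mu)}.$$
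So $\Gamma$ converges uniformly.

**Part (2).** Let $\mu$ be the law of $X$ in Section 7.7, with $L_k=1$ and $m_k=16^k$. A projection of the $k$-th block meets at most $4M$ of the intervals $[l,l+1)$, where $M$ is the covering number of Lemma 1 in the rotated direction. By Cauchy–Schwarz, this block contributes at most $\sqrt{4Mw_k}$ to $\Gamma$.

So in the plane $\Gamma$ obeys the bound (16), up to an additive 1 from the origin. A direction outside the plane only contracts the projections, so the same bound applies to it. Hence $\Gamma$ is everywhere finite and integrable.

On the other hand, $q_l(v_k)\ge w_k2^{-m_k-1}$ for $0\le l<2^{m_k}$. Thus $\Gamma(v_k)\ge2^k/\sqrt2$. The partial sums of $\Gamma$ are bounded functions, so the series does not converge uniformly. ∎
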